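\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Moments of the terminal state select the turnpike in stochastic backward linear-quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
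\maketitle

\begin{abstract}
We minimize the value of a stochastic backward linear-quadratic problem on $[0,T]$, with constant coefficients and positive definite weights, over the terminal states in a fixed, sufficiently large ball of $L^p$, $2\le p\le\infty$. Unless $p$ is critical, the minimum is $TV^{(p)}+O(1)$, where $V^{(p)}$ is the value of an explicit static problem, and the optimal pair has the strong exponential turnpike property. The static problem and the turnpike depend on $p$. They change only at the critical exponents, which are determined by the moment Lyapunov exponents of the uncontrollable part of the system and not by the weights. Under a nondegeneracy condition, a system of dimension $n$ has at most $n$ critical exponents, and at a finite simple one the expansion holds with remainder $O(T^{1-1/p})$. An example with $p=3$ attains this order. Stabilizability is not assumed.
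\end{abstract}

\textbf{Key words}: turnpike property; backward stochastic differential equation; terminal moment constraint; moment Lyapunov exponent.

\textbf{MSC-classification}: 49N10, 60H10, 93E15, 93E20.

\section{Introduction}
Fix a complete probability space $(\Omega,\F,\PP)$ carrying a scalar Brownian motion $W$, with augmented natural filtration $\{\F_t\}_{t\ge0}$. The state obeys the linear backward stochastic differential equation (BSDE, for short)
\begin{equation}\label{state}
dY(t)=[AY(t)+Bu(t)+CZ(t)+b]dt+Z(t)dW_t,\quad t\in[0,T],\qquad Y(T)=\xi,
\end{equation}
and the cost of $\Theta=(Y,Z,u)$ is $J_T(\Theta)=\E\int_0^T\ell(\Theta(t))dt$, where
$$
\ell(y,z,u)=\tfrac12\big(\la Qy,y\ra+\la Nz,z\ra+\la Ru,u\ra\big)+\la q,y\ra+\la\bn,z\ra+\la r,u\ra .
$$
Here $A,C\in\R^{n\times n}$, $B\in\R^{n\times m}$, $b,q,\bn\in\R^n$, $r\in\R^m$, and the weights $Q,N,R$ are symmetric and positive definite. The stochastic backward linear-quadratic (BLQ, for short) problem is to minimize $J_T$ over square-integrable progressively measurable controls, for a given $\F_T$-measurable $\xi\in L^2$. Denote its value by $V_T(\xi)$. We ask how cheap a terminal state can be when one of its moments is bounded.\\
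\\
$\mathbf{Problem~(BLQ)}_T^{p,M}$. Given $p\in[2,\infty]$ and $M>0$, find $\bar\xi$ with $\|\bar\xi\|_{L^p}\le M$ such that
$$
V_T(\bar\xi)=\inf_{\|\xi\|_{L^p}\le M}V_T(\xi)\equiv\cV_T(p,M).
$$

The finite horizon BLQ problem was solved by Lim and Zhou \cite{LZ}. Treating the terminal state as a decision variable is an established approach to terminal constraints; see Ji and Zhou \cite{JZ}. Peng \cite{Peng} characterized exact controllability of \eqref{state}, and Sun \cite{Sun} characterized its $L^2$-stabilizability. Recently Sun, Yuan and Zuo \cite{SYZ} identified its maximal $L^2$-stabilizable subspace as the range of the largest solution of a Riccati equation.

Turnpike properties of forward stochastic linear-quadratic problems were obtained by Sun, Wang and Yong \cite{SWY} and, in the strong form, by Sun and Yong \cite{SYmf}. They were related to ergodic control in \cite{JJSY} and to dissipativity in \cite{SOFBG}. For deterministic problems, general terminal costs are treated in \cite{EKPZ}. The backward problem was taken up by Chen and Luo \cite{CL}, whose work prompted our question. Assuming $L^2$-stabilizability, they build a static problem from the positive definite solution of the algebraic Riccati equation (ARE, for short)
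\begin{equation}\label{ARE}
\Sigma A^\top+A\Sigma+\Sigma Q\Sigma-BR^{-1}B^\top-C(I+\Sigma N)^{-1}\Sigma C^\top=0 .
\end{equation}
Their hypothesis concerns second moments, whereas their terminal states lie in $L^\infty$.

One might expect this difference to affect only a boundary layer near $T$. In fact it can change the turnpike itself. Consider the $L^2$-stabilizable scalar problem
\begin{equation}\label{ex}
A=\tfrac14,\quad B=0,\quad C=1,\quad Q=R=1,\quad N=3,\quad \bn=1,\quad b=q=r=0 .
\end{equation}
We shall see that, for every large fixed $M$, as $T\to\infty$,
\begin{equation}\label{three}
\cV_T(p,M)=\begin{cases}
-T/50+O(1),&2\le p<3,\\[2pt]
-(1+o(1))\,M\big(\tfrac{9}{32\pi}\big)^{1/3}\,T^{2/3},&p=3,\\[2pt]
O(1),&3<p\le\infty .
\end{cases}
\end{equation}
The mean of the optimal state at time $T/2$ tends to $4/25$ when $p<3$, and to $0$ when $p>3$.

In this paper we describe this phenomenon in every dimension. Each noncritical $p$ selects one positive semidefinite solution of \eqref{ARE}, possibly singular, and with it a static problem and a turnpike. For large $M$ we prove that $\cV_T(p,M)=TV^{(p)}+O(1)$ and that the optimal pair is exponentially close to this turnpike in mean square. Under a nondegeneracy condition, $p\mapsto V^{(p)}$ is a step function with at most $n$ jumps. In the stabilizable case its lowest step is the value of the static problem of \cite{CL}. Bounded terminal states need not reach that step, so the main theorems of \cite{CL} need an additional hypothesis (Remark \ref{rem:CL}). To our knowledge, this dependence of the turnpike on a terminal moment has not been observed before.

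The main difficulty is that the turnpike for the exponent $p$ need not be bounded in $L^p$. In \eqref{ex} its $L^p$ norm grows exponentially when $23/8<p<3$. Moreover, for $p>2$ the transversality condition is nonlinear, so a differential Riccati equation does not decouple the optimality system. We construct trajectories that leave the turnpike at a stopping time, and we glue them to the optimal trajectory on an event of exponentially small probability.

Section 2 collects facts on the BLQ problem, moment exponents and stabilization in $L^p$. The main results are stated in Section 3 and proved in Section 4.

\section{Preliminaries}
We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_\alpha$ for the norm of $L^\alpha(\Omega)$, $p'\in[1,2]$ for the exponent conjugate to $p$, and $\Sigma^\dagger$ for the Moore--Penrose inverse. Throughout, $T\ge1$. The letters $K$ and $\varepsilon$ denote positive constants that may change from line to line. They may depend on the coefficients and on $p$, but never on $T$ or $t$. For $\theta=(y,z,u)$ and $\tilde\theta=(\tilde y,\tilde z,\tilde u)$ put
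$$
[\theta,\tilde\theta]=\la Qy,\tilde y\ra+\la Nz,\tilde z\ra+\la Ru,\tilde u\ra,\qquad[\theta]^2=[\theta,\theta].
$$

\subsection{Classical facts on the stochastic BLQ problem}
A \emph{trajectory} is a progressively measurable triple $\Theta=(Y,Z,u)$, square-integrable on bounded intervals, that satisfies the differential equation in \eqref{state}. We denote its first component by $Y^\Theta$. It is an \emph{extremal} with \emph{adjoint} $X$ if
\begin{equation}\label{adj}
dX=(-A^\top X+QY+q)dt+(-C^\top X+NZ+\bn)dW_t,\qquad Ru+r=B^\top X .
\end{equation}
The word \emph{homogeneous} means that $b,q,\bn,r$ are replaced by zero. A trajectory is a functional of $W$. To \emph{start it at a stopping time} $\tau$ means to evaluate it on $W(\tau+\cdot)-W(\tau)$, which is independent of $\F_\tau$, and to shift time by $\tau$.

If $H$ is a homogeneous trajectory on an interval $\mathcal I$ of length one, then
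\begin{equation}\label{point}
\sup_{t\in\mathcal I}\E|Y^H(t)|^2\le K\,\E\int_{\mathcal I}[H]^2ds .
\end{equation}
Indeed, express $Y^H(t)-Y^H(s)$ by the equation and average over $s\in\mathcal I$.

Let $\Theta$ be an extremal with adjoint $X$ and let $H$ be a homogeneous trajectory on $[t_0,t_1]$. It\^o's formula gives
\begin{equation}\label{dual}
\E\la X(t_1),Y^H(t_1)\ra-\E\la X(t_0),Y^H(t_0)\ra=\E\int_{t_0}^{t_1}\la\nabla\ell(\Theta),H\ra dt .
\end{equation}
For a homogeneous extremal the integrand is $[\Theta,H]$. If $X(0)=0$, it follows that
\begin{equation}\label{expand}
J_T(\Theta+H)=J_T(\Theta)+\E\la X(T),Y^H(T)\ra+\tfrac12\E\int_0^T[H]^2dt .
\end{equation}

\begin{lemma}\label{lem:opt}
Problem $(BLQ)_T^{p,M}$ has a unique solution $\bar\xi$. The corresponding optimal trajectory $\bar\Theta_T=(\bar Y_T,\bar Z_T,\bar u_T)$ is an extremal whose adjoint satisfies $\bar X_T(0)=0$ and, for every $\F_T$-measurable $\xi\in L^p$,
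\begin{equation}\label{trans}
\E\la\bar X_T(T),\bar\xi-\xi\ra\le\|\bar X_T(T)\|_{p'}\big(\|\xi\|_p-M\big).
\end{equation}
\end{lemma}
\begin{proof}
Each square-integrable pair $(\xi,u)$ determines one trajectory. By \eqref{point}, the trajectories with $\|Y(T)\|_p\le M$ form a closed convex subset of $L^2([0,T]\times\Omega)$. The strongly convex functional $J_T$ has a unique minimizer there.

Define $\bar X_T$ by the differential equation in \eqref{adj}, with $\bar X_T(0)=0$. If the control is varied by $h$ and the terminal state is kept, It\^o's formula shows that the first variation is $\E\int_0^T\la R\bar u_T+r-B^\top\bar X_T,h\ra dt$. Hence $\bar\Theta_T$ is an extremal. By \eqref{expand} and convexity of the ball, $\bar\xi$ minimizes $\E\la\bar X_T(T),\xi\ra$ over $\|\xi\|_p\le M$. Thus $\E\la\bar X_T(T),\bar\xi\ra=-M\|\bar X_T(T)\|_{p'}$, and H\"older's inequality gives \eqref{trans}.
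\end{proof}

The next result is a special case of \cite[pp.~71--73]{SYbook}; see also \cite[Lemma 2.5]{Sun}.
\begin{lemma}\label{lem:SY}
Suppose that every $y\in\R^n$ is the initial state of a homogeneous trajectory $H$ with $\E\int_0^\infty[H]^2dt<\infty$. Then
\begin{equation}\label{AREP}
PA+A^\top P+Q-PBR^{-1}B^\top P-PC(N+P)^{-1}C^\top P=0
\end{equation}
has exactly one positive definite solution.
\end{lemma}

\subsection{Moment exponents of linear SDEs}
Let $\mathcal A,\mathcal C$ be linear maps of a Euclidean space $E$. The \emph{flow} of $[\mathcal A,\mathcal C]$ is defined by
$$
d\Gamma(t,s)=\mathcal A\Gamma(t,s)dt+\mathcal C\Gamma(t,s)dW_t,\qquad\Gamma(s,s)=I,\qquad\Gamma(t)=\Gamma(t,0).
$$
A subspace $E'$ is \emph{invariant} if both maps preserve it. The flow then acts on $E'$ and on $E/E'$, which we identify with the orthogonal complement of $E'$. Let $E(x)$ be the smallest invariant subspace containing $x$. We call $E\ne\{0\}$ \emph{irreducible} if $E(x)=E$ for all $x\ne0$. By independence of increments, $\|\Gamma(t)\|_\alpha$ is submultiplicative, so we may define
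$$
\gamma_E(\alpha)=\lim_{t\to\infty}\frac1t\log\|\Gamma(t)\|_\alpha=\inf_{t>0}\frac1t\log\|\Gamma(t)\|_\alpha,\qquad\alpha\ge1 .
$$
This is finite because $\E\Gamma(t)=e^{t\mathcal A}$, except that $\gamma_{\{0\}}=-\infty$.

These exponents are classical \cite{AOP}, and part (iii) below adapts the invariant norms used for the $p$-radius \cite{Pro}. We include proofs because we make no hypoellipticity assumption.

\begin{lemma}\label{lem:exp}
Let $E\ne\{0\}$.

(i) The function $\gamma_E$ is nondecreasing and continuous. If $E'$ is invariant, then $\gamma_E=\max(\gamma_{E'},\gamma_{E/E'})$.

(ii) If a linear map $G$ satisfies $G\Gamma(s)x=0$ a.s.\ for all $s\in[0,1]$, then $G$ vanishes on $E(x)$. For every $x$, $t^{-1}\log\|\Gamma(t)x\|_\alpha\to\gamma_{E(x)}(\alpha)$.

(iii) Let $E$ be irreducible and $\gamma_E(\alpha)=0$. There are Lipschitz, positively homogeneous functions $h^\pm_\alpha$, comparable to $|\cdot|$, such that
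\begin{equation}\label{h}
\|h_\alpha^-(\Gamma(t)x)\|_\alpha\le h_\alpha^-(x),\qquad h_\alpha^+(x)\le\|h_\alpha^+(\Gamma(t)x)\|_\alpha .
\end{equation}
If $\gamma_E$ has two zeros, then $\mathcal AG+G\mathcal A^\top+\mathcal CG\mathcal C^\top=0$ for some symmetric $G\neq0$.

(iv) Let $\gamma_E(\alpha)<0$. If $X$ is adapted and $\|X(s_2)-\Gamma(s_2,s_1)X(s_1)\|_\alpha\le a$ whenever $0\le s_1\le s_2\le t$ and $s_2-s_1\le1$, then $\|X(t)\|_\alpha\le K(|X(0)|+a)$.
\end{lemma}
\begin{proof}
(i) Monotonicity is clear. Since $\alpha\gamma_E(\alpha)$ is convex, $\gamma_E$ is continuous on $(1,\infty)$. As a nondecreasing infimum of continuous functions, it is also continuous at $1$. With respect to $E'$ the flow is block triangular, and the off-diagonal block of $\Gamma(k)$ is
$$
\sum_{j=1}^k\Gamma_{11}(k,j)\Gamma_{12}(j,j-1)\Gamma_{22}(j-1,0).
$$
The three factors of each term are independent, which yields the formula.

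(ii) The drift and the diffusion coefficient of $G\Gamma(s)x$ vanish, so $G\mathcal A$ and $G\mathcal C$ satisfy the same hypothesis as $G$. Induction gives the first claim. For $x\ne0$, compactness now gives $c_0>0$ with $\E\int_0^1|G\Gamma(s)x|^\alpha ds\ge c_0|G|^\alpha$ for all linear maps $G$ of $E(x)$. Integrating in $G$ against the law of $\Gamma(t)|_{E(x)}$, we get
$$
\int_0^1\E|\Gamma(t+s)x|^\alpha ds\ge c_0\,\E\big|\Gamma(t)|_{E(x)}\big|^\alpha .
$$
The left side is at most $K\E|\Gamma(t)x|^\alpha$. Hence, for some $c>0$,
\begin{equation}\label{low}
\|\Gamma(t)x\|_\alpha\ge c\,|x|\,\big\|\Gamma(t)|_{E(x)}\big\|_\alpha,\qquad t\ge0,
\end{equation}
which proves the second claim.

(iii) By compactness, $c$ in \eqref{low} can now be chosen independent of $x$. Applying \eqref{low} twice shows that $c^2\|\Gamma(t)\|_\alpha$ is supermultiplicative. Therefore $1\le\|\Gamma(t)\|_\alpha\le c^{-2}$, and the norms $x\mapsto\|\Gamma(s)x\|_\alpha$ lie between $c|x|$ and $c^{-2}|x|$. Let $h_\alpha^-$ and $h_\alpha^+$ be their lower and upper limits as $s\to\infty$. The Markov property and Fatou's lemma, in its direct and its dominated reverse form, give \eqref{h}.

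Let $\alpha_1<\alpha_2$ be zeros, put $h=h^-_{\alpha_2}$, and let $x$ maximize $h^+_{\alpha_1}/h$ on the unit sphere. Then \eqref{h} yields
$$
h(x)\le\|h(\Gamma(t)x)\|_{\alpha_1}\le\|h(\Gamma(t)x)\|_{\alpha_2}\le h(x).
$$
So $h(\Gamma(t)x)=h(x)$ a.s. Thus $G(t)=\E[\Gamma(t)xx^\top\Gamma(t)^\top]$ is bounded and its trace stays away from zero. Since $\dot G=\mathcal AG+G\mathcal A^\top+\mathcal CG\mathcal C^\top$, any limit point of the time averages of $G(t)$ has the required property.

(iv) Iterate over the times $t,t-1,t-2,\dots$ down to $0$, use independence, and sum a geometric series.
\end{proof}

\subsection{Stabilization in $L^p$}
Let $\Phi$ be the flow of $[-A^\top,-C^\top]$ on $\R^n$, and let $\cN$ be its largest invariant subspace contained in $\ker B^\top$. The condition $\cN=\{0\}$ is the rank condition of \cite{Peng}. Put
$$
\gamma(x,\alpha)=\lim_{t\to\infty}\frac1t\log\|\Phi(t)x\|_\alpha,\qquad
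\cN_p=\{x\in\cN:\gamma(x,p')<0\},\qquad\cS_p=\cN_p^\perp .
$$
By Lemma \ref{lem:exp}(ii), $\cN_p$ is an invariant subspace with $\gamma_{\cN_p}(p')<0$. Hence $\cS_p$ is preserved by $A$ and $C$ and contains the range of $B$. Let $\Pi$ be the orthogonal projection onto $\cS_p$.

\begin{definition}
An exponent $p\in[2,\infty]$ is \emph{critical} if $\gamma(x,p')=0$ for some $x\in\cN$. Otherwise it is \emph{regular}.
\end{definition}

The next proof passes from a weak observability inequality to stabilization. This route is known in Hilbert spaces \cite{TWX} and for stochastic systems in mean square \cite{GYZ}. Duality in $L^p$ was used for exact controllability in \cite{WYYY}.

\begin{lemma}\label{lem:stab}
Let $p$ be regular. There are $\delta>0$ and homogeneous trajectories $H_y$ on $[0,\infty)$, linear in $y\in\cS_p$ and with their first two components in $\cS_p$, such that $Y^{H_y}(0)=y$ and
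\begin{equation}\label{stab}
\|Y^{H_y}(t)\|_p+\Big(\E\int_t^\infty[H_y]^2ds\Big)^{1/2}\le Ke^{-\delta t}|y|,\qquad t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1. (Uniform growth)} The flow on $\cN/\cN_p=\cN\cap\cS_p$ is $\Pi\Phi$. Let $f(k)$ be the infimum of $\|\Pi\Phi(k)x\|_{p'}$ over its unit vectors. It is positive because the flow is invertible, and it is $+\infty$ if there are no unit vectors. We claim that $f(k)\to\infty$.

For each such $x$ we have $\gamma(x,p')>0$, by regularity. By Lemma \ref{lem:exp}(i), the exponent of $(E(x)+\cN_p)/\cN_p$ at $p'$ is positive. So $\|\Pi\Phi(t)x\|_{p'}\to\infty$ by Lemma \ref{lem:exp}(ii). Compactness gives $k_0$ such that every such $x$ satisfies $\|\Pi\Phi(j)x\|_{p'}>2$ for some integer $1\le j\le k_0$. The Markov property then gives $f(k)\ge2\min_{1\le j\le k_0}f(k-j)$ for $k\ge k_0$, which proves the claim.

\textbf{Step 2. (Weak observability)} Fix an integer $L\ge1$ with $f(L)>2n$. There is $K_0$ such that
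\begin{equation}\label{obs}
|x|\le\frac1{2n}\|\Pi\Phi(L)x\|_{p'}+K_0\,\E\int_0^L|B^\top\Phi(t)x|dt,\qquad x\in\cS_p .
\end{equation}
Otherwise compactness produces a unit vector $x\in\cS_p$ with $B^\top\Phi(\cdot)x=0$ on $[0,L]$ and $\|\Pi\Phi(L)x\|_{p'}\le2n$. Then $x\in\cN$ by Lemma \ref{lem:exp}(ii), contradicting the choice of $L$.

\textbf{Step 3. (Duality)} Let $y\in\cS_p$ be a unit vector. By \eqref{obs} and the Hahn--Banach theorem, the functional $(\Pi\Phi(L)x,B^\top\Phi(\cdot)x)\mapsto\la x,y\ra$ extends to the product of $L^{p'}(\F_L;\cS_p)$ and the space of integrable progressively measurable processes, with the same bound. So there are $\eta\in L^p(\F_L;\cS_p)$ and a control $u$ with $\|\eta\|_p\le1/(2n)$, $|u|\le K_0$ and
$$
\la x,y\ra=\E\la\Phi(L)x,\eta\ra-\E\int_0^L\la B^\top\Phi(t)x,u(t)\ra dt,\qquad x\in\cS_p .
$$
The homogeneous BSDE on $[0,L]$ with data $(\eta,u)$ has its solution $(Y,Z)$ in $\cS_p\times\cS_p$, and
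$$
Y(t)=\E\Big[\Phi(L,t)^\top\eta-\int_t^L\Phi(s,t)^\top Bu(s)ds\,\Big|\,\F_t\Big].
$$
Hence $Y(0)=y$, and $\sup_t\|Y(t)\|_p<\infty$ by the conditional H\"older inequality.

Do this for an orthonormal basis of $\cS_p$ and extend linearly. Then $\|Y(L)\|_p\le|y|/2$ for every $y\in\cS_p$. Starting the construction again at $L,2L,\dots$ from the current state gives \eqref{stab}.
\end{proof}

\section{Main results}
We use two hypotheses. The first is our standing assumption. The second is needed only to count and to treat the critical exponents.\\
\\
$\mathbf{(H1)}$ The matrices $Q,N,R$ are positive definite.\\
\\
$\mathbf{(H2)}$ No nonzero symmetric matrix $G$ with range in $\cN$ satisfies $A^\top G+GA=C^\top GC$.\\
\\
Choose a maximal chain of invariant subspaces of $\cN$. Let $\gamma_1,\dots,\gamma_d$, with $d\le\dim\cN$, be the exponents of its successive quotients, which are irreducible. A critical $p$ is called \emph{simple} if $\gamma_i(p')=0$ for exactly one $i$.

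\begin{lemma}\label{lem:crit}
(i) The regular exponents form an open subset of $[2,\infty]$, and $\cN_p$ is nondecreasing in $p$. Two regular exponents have the same $\cN_p$ if and only if no critical exponent lies between them.

(ii) Under (H2) there are at most $\dim\cN$ critical exponents.

(iii) If the homogeneous state equation, read forward in time with control $(u,Z)$, is $L^2$-stabilizable, then $p=2$ is regular and $\cN_2=\{0\}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:exp}(i)--(ii) and the Jordan--H\"older theorem, each function $\gamma(x,\cdot)$ with $0\ne x\in\cN$ is the maximum of some of the $\gamma_i$. So there are finitely many such functions, all continuous and nondecreasing. This gives (i).

Let $E'\subset E\subset\cN$ be invariant. Under (H2), the map $G\mapsto-A^\top G-GA+C^\top GC$ is a bijection of the symmetric matrices with range in $E$. The map it induces for $E/E'$ is then onto, hence injective. By Lemma \ref{lem:exp}(iii), each $\gamma_i$ has at most one zero, and (ii) follows.

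For (iii), let $0\ne x\in\cN$ and let $Y$ be the stabilized state with $Y(0)=x$. It\^o's formula gives $|x|^2=\E\la\Phi(t)x,Y(t)\ra\le Ke^{-\varepsilon t}|x|\,\|\Phi(t)x\|_2$. Thus $\gamma(x,2)>0$.
\end{proof}

The bound in (ii) is attained. For $B=0$, $C=I$ and $A=\operatorname{diag}\big(1/(2p_i-2)\big)$ with $p_i\in(2,\infty)$, the critical exponents are $p_1,\dots,p_n$.

\begin{lemma}\label{lem:ARE}
Let (H1) hold and let $p$ be regular. Then ARE \eqref{ARE} has exactly one positive semidefinite solution $\Sigma_p$ with kernel $\cN_p$.
\end{lemma}
\begin{proof}
If $\cS_p=\{0\}$, then $B=0$ and $\Sigma_p=0$. Otherwise let $\iota:\cS_p\to\R^n$ be the inclusion. The matrices in question have the form $\Sigma=\iota P^{-1}\iota^\top$ with $P>0$, and
$$
(I+\Sigma N)^{-1}\Sigma=\iota(P+\iota^\top N\iota)^{-1}\iota^\top .
$$
So \eqref{ARE} is equivalent to \eqref{AREP} for the restriction of $(A,B,C)$ to $\cS_p$, with weights $\iota^\top Q\iota$, $\iota^\top N\iota$, $R$. Now apply Lemmas \ref{lem:stab} and \ref{lem:SY}.
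\end{proof}

We attach the following static problem to a regular exponent $p$. When $\cN_p=\{0\}$, it is Problem (S) of \cite{CL}.\\
\\
$\mathbf{Problem~(S)}_p$. Find $\theta^*=(y^*,z^*,u^*)$ attaining
$$
V^{(p)}=\min\Big\{\ell(y,z,u)+\tfrac12\la\Sigma_p^\dagger z,z\ra:\ Ay+Bu+Cz+b=0,\ z\in\cS_p\Big\}.
$$

\begin{lemma}\label{lem:static}
Let (H1) hold and let $p$ be regular. Problem $(S)_p$ has a unique solution, which is linear in $(b,q,\bn,r)$. There are unique $\lambda^*,w^*\in\R^n$ such that
\begin{equation}\label{KKT}
\begin{aligned}
Qy^*+A^\top\lambda^*+q&=0,&Ru^*+B^\top\lambda^*+r&=0,\\
Nz^*+C^\top\lambda^*+\bn+w^*&=0,&\Sigma_pw^*&=z^* .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The map $(y,z,u)\mapsto Ay+Bu+Cz$ from $\R^n\times\cS_p\times\R^m$ to $\R^n$ is onto. Indeed, if $\lambda$ is orthogonal to its range, then $A^\top\lambda=0$, $B^\top\lambda=0$ and $\Sigma_pC^\top\lambda=0$. Testing \eqref{ARE} on $\lambda$ gives $\Sigma_p\lambda=0$, that is, $\lambda\in\cN_p$. Hence $\lambda=e^{-tA^\top}\lambda=\E\Phi(t)\lambda\to0$.

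Thus we minimize a strictly convex quadratic function under a surjective linear constraint. The minimizer and its Lagrange multiplier $\lambda^*$ are unique and linear in the data. Stationarity in $z$ says that $w^*=-(Nz^*+C^\top\lambda^*+\bn)$ differs from $\Sigma_p^\dagger z^*$ by an element of $\cN_p$.
\end{proof}

From now on we write $\Sigma=\Sigma_p$. Following \cite{CL}, set
$$
A_\Sigma=-(A+\Sigma Q)^\top,\qquad C_\Sigma=-(I+N\Sigma)^{-1}C^\top .
$$
Let $\Lambda x=(-\Sigma x,\,-\Sigma C_\Sigma x,\,R^{-1}B^\top x)$, and let $X^*$ solve
\begin{equation}\label{Xstar}
dX^*=A_\Sigma X^*dt+(C_\Sigma X^*-w^*)dW_t,\qquad X^*(0)=\lambda^* .
\end{equation}
The \emph{turnpike of order $p$} is
$$
\Theta^*=(\bar Y^*,\bar Z^*,\bar u^*)=\theta^*+\Lambda X^*,\qquad\bar X^*=X^*-\lambda^* .
$$
It does not depend on $T$ or $M$, and it depends on $p$ only through $\cN_p$.

Our first theorem determines the long-run value. Part (i) also shows that the excess cost of any admissible trajectory measures its distance from the turnpike.

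\begin{theorem}\label{th:value}
Let (H1) hold and let $p$ be regular. There are constants $K,M_p>0$ such that the following hold for all $T\ge1$.

(i) Every trajectory $\Theta$ on $[0,T]$ with $Y^\Theta(T)\in L^p$ satisfies
$$
\Big|J_T(\Theta)-TV^{(p)}-\frac12\E\int_0^T[\Theta-\Theta^*]^2dt\Big|\le K\big(1+\|Y^\Theta(T)\|_p\big).
$$

(ii) For every $M\ge M_p$, $\ |\cV_T(p,M)-TV^{(p)}|\le K(1+M)$.

\noindent Moreover, let $p_1<p_2$ be regular. Then $V^{(p_1)}\le V^{(p_2)}$. Equality holds if no critical exponent lies between them. If one does, the inequality is strict for all $(b,q,\bn,r)$ outside a proper linear subspace.
\end{theorem}

The second theorem gives the strong and the weak turnpike properties.

\begin{theorem}\label{th:strong}
Let (H1) hold, let $p$ be regular and let $M>M_p$. There are $K,\zeta>0$, depending on $M$ but not on $T$, such that the solution of Problem $(BLQ)_T^{p,M}$ satisfies, for all $t\in[0,T]$,
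\begin{equation}\label{strong}
\begin{aligned}
&\E|\bar Y_T(t)-\bar Y^*(t)|^2+\E|\bar u_T(t)-\bar u^*(t)|^2+\|\bar X_T(t)-\bar X^*(t)\|_{p'}^2\\
&\qquad+\E\int_0^t|\bar Z_T(s)-\bar Z^*(s)|^2ds\le Ke^{-2\zeta(T-t)}
\end{aligned}
\end{equation}
and
\begin{equation}\label{weak}
|\E\bar Y_T(t)-y^*|+|\E\bar u_T(t)-u^*|+|\E\bar X_T(t)+\lambda^*|\le K\big[e^{-\zeta t}+e^{-\zeta(T-t)}\big].
\end{equation}
\end{theorem}

There is no initial layer in \eqref{strong} because $\bar X^*(0)=\bar X_T(0)=0$. The third theorem says that a finite simple critical exponent belongs to the step on its right.

\begin{theorem}\label{th:critical}
Let (H1)--(H2) hold and let $p<\infty$ be a simple critical exponent. Let $V^{(p+)}$ be the common value of $V^{(\tilde p)}$ for $\tilde p$ slightly larger than $p$. For every sufficiently large $M$ there is $K$ such that
$$
-KT^{1-1/p}\le\cV_T(p,M)-TV^{(p+)}\le K,\qquad T\ge1 .
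$$
For the data \eqref{ex} and $p=3$, the order $T^{1-1/p}$ is attained, as stated in \eqref{three}.
\end{theorem}

We make no claim about critical exponents that are infinite or not simple.

\begin{remark}\label{rem:CL}
Under the stabilizability hypothesis of \cite{CL}, Lemma \ref{lem:crit}(iii) shows that the static value of that paper is $V^{(2)}$. Theorem \ref{th:value} identifies it as the least long-run cost over terminal states bounded in $L^2$. If $p=\infty$ is regular, uniformly bounded terminal states cannot do better than $V^{(\infty)}$, which may be larger.

The data \eqref{ex} satisfy the hypotheses of \cite{CL}, with $y^*=4/25$ and static value $-1/50$. Yet for $\xi=0$ the optimal trajectory and its cost are zero. So Theorems 3.4--3.6 in the first arXiv version of \cite{CL} do not hold as stated. Their proofs use strict positivity of the solution of the differential Riccati equation, and that solution vanishes identically when $B=0$. We do not use those theorems.
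\end{remark}

\section{The turnpike property}
In Subsections 4.1--4.3, (H1) holds and $p$ is a fixed regular exponent.

\subsection{The turnpike process and how to leave it}
Let $\Psi$ be the flow of $[A_\Sigma,C_\Sigma]$, and put $\Xi_x=\Lambda\Psi(\cdot)x$ for $x\in\R^n$. On $\cN_p=\ker\Sigma$ we have $A_\Sigma=-A^\top$ and $C_\Sigma=-C^\top$. So $\cN_p$ is invariant for $\Psi$, $\Psi=\Phi$ on it, and $\Lambda=\Lambda\Pi$.

\begin{lemma}\label{lem:ref}
The process $\Theta^*$ is an extremal with adjoint $\bar X^*$, and $\Xi_x$ is a homogeneous extremal with adjoint $\Psi(\cdot)x$. After decreasing $\delta$ in \eqref{stab}, there are $\alpha>2$ and $\beta>p'$ such that
\begin{equation}\label{mom}
\|\Pi\Psi(t)\|_\alpha+\|\Psi(t)\|_\beta\le Ke^{-2\delta t},\qquad\|\Pi X^*(t)\|_\alpha+\|X^*(t)\|_\beta\le K,\qquad t\ge0 .
\end{equation}
Moreover, $|\E X^*(t)|\le Ke^{-2\delta t}$ and $|J_T(\Theta^*)-TV^{(p)}|\le K$.
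\end{lemma}
\begin{proof}
ARE \eqref{ARE} and the definitions give
$$
-\Sigma A_\Sigma=-A\Sigma+BR^{-1}B^\top-C\Sigma C_\Sigma,\qquad A_\Sigma=-A^\top-Q\Sigma,\qquad C_\Sigma=-C^\top-N\Sigma C_\Sigma .
$$
These identities say that $\Xi_x$ is a homogeneous extremal. Together with \eqref{KKT} and the static constraint, they give the claim for $\Theta^*$. As in \cite[Lemma 3.2]{CL}, they also yield
\begin{equation}\label{lyap}
\la(\Sigma A_\Sigma+A_\Sigma^\top\Sigma+C_\Sigma^\top\Sigma C_\Sigma)x,x\ra=-[\Lambda x]^2\le-\varepsilon\la\Sigma x,x\ra .
\end{equation}
Hence $\Psi$ has a negative exponent of order $2$ on $\R^n/\cN_p$. By Lemma \ref{lem:exp}(i), it has a negative exponent of order $p'$ on $\R^n$, and both orders can be increased slightly. This is the first half of \eqref{mom}.

For $0\le t-s\le1$, the variable $X^*(t)-\Psi(t,s)X^*(s)$ has bounded moments of every order. Lemma \ref{lem:exp}(iv) therefore gives the second half. The bound on the mean follows from $\E X^*(t)=\E\Psi(t)\lambda^*$.

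Finally, \eqref{Xstar} and \eqref{lyap} give
$$
\frac d{dt}\E\la\Sigma X^*,X^*\ra=-\E\big([\Lambda X^*]^2\big)-2\la C_\Sigma\E X^*,z^*\ra+\la\Sigma^\dagger z^*,z^*\ra .
$$
Thus $\E\int_0^T[\Lambda X^*]^2dt=T\la\Sigma^\dagger z^*,z^*\ra+O(1)$. It remains to integrate
$$
\ell(\Theta^*)=\ell(\theta^*)+\la\nabla\ell(\theta^*),\Lambda X^*\ra+\tfrac12[\Lambda X^*]^2.\qedhere
$$
\end{proof}

The order $\alpha$ may be smaller than $p$. To meet the terminal constraint, we follow the turnpike until it reaches the largest size from which Lemma \ref{lem:stab} still brings the state back in the remaining time.

\begin{lemma}\label{lem:switch}
(i) There is $M_p$ with the following property. For every $T$ there are a stopping time $\tau\le T$ and a trajectory $\Theta^0$ on $[0,T]$, equal to $\Theta^*$ up to $\tau$, such that $\PP(\tau\le t)\le Ke^{-\varepsilon(T-t)}$ for $t\le T$. Writing $\xi^0=Y^{\Theta^0}(T)$, we have for every $\Omega'\in\F_\tau$
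\begin{equation}\label{switch}
\|\one_{\Omega'}\xi^0\|_p\le M_p\|\one_{\Omega'}\|_p,\qquad\E\Big[\one_{\Omega'}\int_0^T[\Theta^0-\Theta^*]^2dt\Big]\le K\,\PP(\Omega')^\varepsilon .
\end{equation}

(ii) For every $L\ge0$ there are homogeneous trajectories $\Xi^L_x$ on $[0,L]$, linear in $x\in\R^n$ and with initial state $-\Sigma x$, such that
$$
\|Y^{\Xi^L_x}(L)\|_p+\Big(\E\int_0^L[\Xi^L_x-\Xi_x]^2dt\Big)^{1/2}\le Ke^{-\varepsilon L}|x| ,
$$
where $K$ and $\varepsilon$ do not depend on $L$.
\end{lemma}
\begin{proof}
(i) We first build a trajectory from $y^*$ that stays bounded in $L^p$. Let $\dot\phi=A\phi+b$ with $\phi(0)=y^*$. Since $Ay^*+b=-Bu^*-Cz^*\in\cS_p$, the vector $y_1=\phi(1)-y^*$ lies in $\cS_p$. Take $(\phi(t-\lfloor t\rfloor),0,0)$ and add a copy of $H_{y_1}$ started at each positive integer. The jumps cancel, so the sum $\Theta^\circ$ is a trajectory. By \eqref{stab},
$$
Y^{\Theta^\circ}(0)=y^*,\qquad\|Y^{\Theta^\circ}(t)\|_p\le K,\qquad\E\int_0^t[\Theta^\circ]^2ds\le K(1+t).
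$$
Put $c=1+|\Sigma\lambda^*|$ and
$$
\tau=\inf\{t\ge0:|\Sigma X^*(t)|\ge ce^{\delta(T-t)}\}\wedge T,\qquad y=-\Sigma X^*(\tau)\in\cS_p .
$$
By continuity, $|y|\le ce^{\delta(T-\tau)}$. Let $\Theta^0$ follow $\Theta^*$ up to $\tau$, and then $\Theta^\circ+H_y$ started at $\tau$. Conditionally on $\F_\tau$, the $L^p$ norm of $\xi^0$ is at most $K+Ke^{-\delta(T-\tau)}|y|\le K(1+c)=:M_p$. This is the first estimate in \eqref{switch}.

The process $\Pi X^*$ solves a closed linear SDE that is stable in mean square. Its strong Markov property and \eqref{stab} give
$$
\E\Big[\int_\tau^T[\Theta^0-\Theta^*]^2dt\,\Big|\,\F_\tau\Big]\le K(1+T-\tau+|y|^2)\le Ke^{2\delta(T-\tau)} .
$$
By \eqref{mom}, $\E\sup_{[s,s+1]}|\Pi X^*|^\alpha\le K$ for all $s\ge0$. Apply Markov's inequality on each interval $[t-j-1,t-j]\cap[0,t]$ and sum over $j\ge0$. This gives $\PP(\tau\le t)\le Ke^{-\alpha\delta(T-t)}$ for $t<T$, and the bound is trivial for $t=T$. As $\alpha>2$, the variable $e^{2\delta(T-\tau)}$ is bounded in $L^\kappa$ for some $\kappa>1$, uniformly in $T$. H\"older's inequality completes the proof of \eqref{switch}.

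(ii) By \eqref{mom} and summation over unit intervals, $S=\sup_{t\ge0}e^{\delta t}|\Pi\Psi(t)|$ belongs to $L^\alpha$. Let
$$
\sigma=\inf\{t\ge0:e^{\delta t}|\Pi\Psi(t)|\ge e^{\delta L/2}\}\wedge L,\qquad y=-\Sigma\Psi(\sigma)x .
$$
Let $\Xi_x^L$ follow $\Xi_x$ up to $\sigma$, and then $H_y$ started at $\sigma$. Conditionally on $\F_\sigma$, its terminal state has $L^p$ norm at most $Ke^{-\delta(L-\sigma)}|y|\le Ke^{-\delta L/2}|x|$. Also,
\begin{align*}
\E\int_0^L[\Xi_x^L-\Xi_x]^2dt&\le K|x|^2\,\E\big[\one_{\{\sigma<L\}}|\Pi\Psi(\sigma)|^2\big]\\
&\le K|x|^2\,\E\big[S^2\one_{\{S\ge e^{\delta L/2}\}}\big]\le Ke^{-(\alpha-2)\delta L/2}|x|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Long time behavior of the value}
\begin{proof}[Proof of Theorem \ref{th:value}]
Since $\bar X^*(0)=0$, formula \eqref{expand} gives
\begin{equation}\label{excess}
J_T(\Theta)=J_T(\Theta^*)-\E\la\bar X^*(T),\bar Y^*(T)\ra+\E\la\bar X^*(T),Y^\Theta(T)\ra+\frac12\E\int_0^T[\Theta-\Theta^*]^2dt .
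\end{equation}
The term $\E\la\bar X^*,\bar Y^*\ra=\E\la\bar X^*,y^*\ra-\E\la\Pi\bar X^*,\Sigma X^*\ra$ is bounded by \eqref{mom}, and so is $\|\bar X^*(T)\|_{p'}$. Together with Lemma \ref{lem:ref}, this proves (i) and the lower bound in (ii). For the upper bound, apply (i) to $\Theta^0$ and use \eqref{switch} with $\Omega'=\Omega$. We obtain
\begin{equation}\label{upper}
\|\xi^0\|_p\le M_p,\qquad J_T(\Theta^0)\le TV^{(p)}+K .
\end{equation}

Now let $p_1<p_2$ be regular. Since $\cV_T(p_1,M)\le\cV_T(p_2,M)$, part (ii) gives $V^{(p_1)}\le V^{(p_2)}$. If no critical exponent lies between them, the two static problems coincide by Lemma \ref{lem:crit}(i).

Otherwise $\cS_{p_2}\subsetneq\cS_{p_1}$. Suppose that $V^{(p_1)}=V^{(p_2)}$. Apply (i), for both exponents, to the trajectory $\Theta^0$ of order $p_2$. It follows that the two turnpikes are at finite distance in $L^2([0,\infty)\times\Omega)$. Their means converge to the two static solutions, so these solutions agree. In particular, the static solution of order $p_1$ satisfies $z^*\in\cS_{p_2}$.

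This is a linear condition on $(b,q,\bn,r)$, and it does not always hold. Indeed, take $z\in\cS_{p_1}\setminus\cS_{p_2}$ and
$$
b=-Cz,\qquad q=0,\qquad r=0,\qquad\bn=-(N+\Sigma_{p_1}^\dagger)z .
$$
Then $(0,z,0)$ solves Problem $(S)_{p_1}$.
\end{proof}

\subsection{The strong and weak turnpike properties}
\begin{proof}[Proof of Theorem \ref{th:strong}]
In this proof constants may depend on $M$. The difference $\Delta=\bar\Theta_T-\Theta^*=(\widehat Y,\widehat Z,\widehat u)$ is a homogeneous extremal with adjoint $\widehat X=\bar X_T-\bar X^*$, and $\widehat X(0)=0$. Put
$$
D(t)=\Big(\E\int_0^{t\vee1}[\Delta]^2ds\Big)^{1/2},\qquad\varphi=\widehat Y+\Sigma\widehat X .
$$

\textbf{Step 1. (Uniform bounds)} Theorem \ref{th:value} gives $D(T)\le K$. By \eqref{trans}, \eqref{expand} and \eqref{upper},
$$
(M-M_p)\|\bar X_T(T)\|_{p'}\le\E\la\bar X_T(T),\xi^0-\bar\xi\ra\le J_T(\Theta^0)-J_T(\bar\Theta_T)\le K .
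$$
Hence $\bar X_T(T)$ and $\widehat X(T)$ are bounded in $L^{p'}$.

\textbf{Step 2. (Decay of $\varphi$)} Fix $t\in[0,T]$, let $L=T-t$, and let $\chi$ be a bounded $\F_t$-measurable vector. Start $\Xi_\chi$ and $\Xi^L_\chi$ at time $t$. Apply \eqref{dual} first to the extremal $\Delta$ and the trajectory $\Xi^L_\chi$, and then to the extremal $\Xi_\chi$ and the trajectory $\Delta$:
\begin{align*}
\E\la\widehat X(T),Y^{\Xi^L_\chi}(T)\ra+\E\la\widehat X(t),\Sigma\chi\ra&=\E\int_t^T[\Delta,\Xi^L_\chi]ds,\\
\E\la\Psi(T,t)\chi,\widehat Y(T)\ra-\E\la\chi,\widehat Y(t)\ra&=\E\int_t^T[\Delta,\Xi_\chi]ds .
\end{align*}
Subtract these identities and use $\widehat Y(T)=\bar\xi-y^*+\Sigma X^*(T)$. This gives
\begin{align*}
\E\la\chi,\varphi(t)\ra={}&\E\int_t^T[\Delta,\Xi_\chi^L-\Xi_\chi]ds-\E\la\widehat X(T),Y^{\Xi^L_\chi}(T)\ra\\
&+\E\la\Psi(T,t)\chi,\bar\xi-y^*\ra+\E\la\Pi\Psi(T,t)\chi,\Sigma X^*(T)\ra .
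\end{align*}
Each term is at most $Ke^{-\varepsilon L}\|\chi\|_p$ in absolute value. For the first two, use Step 1 and Lemma \ref{lem:switch}(ii). For the last two, use \eqref{mom}, pairing $L^{p'}$ with $L^p$ in the third term and $L^2$ with $L^2$ in the fourth. Therefore, for some fixed $\mu>0$,
\begin{equation}\label{phi}
\|\varphi(t)\|_{p'}\le Ke^{-2\mu(T-t)} .
\end{equation}

\textbf{Step 3. (Pointwise estimates)} We claim that
\begin{equation}\label{ptw}
\|\widehat Y(t)\|_2+\|\widehat u(t)\|_2+\|\widehat X(t)\|_{p'}\le K\big(D(t)+e^{-2\mu(T-t)}\big).
\end{equation}
For $\widehat Y$ this is \eqref{point}. For $\Pi\widehat X=\Sigma^\dagger(\varphi-\widehat Y)$ it follows from \eqref{phi}. Next, for $0\le s_2-s_1\le1$, the standard estimate for the SDE in \eqref{adj} gives
\begin{equation}\label{rho}
\widehat X(s_2)=\Phi(s_2,s_1)\widehat X(s_1)+\rho,\qquad\|\rho\|_2\le KD(s_2).
\end{equation}
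Consequently
$$
(I-\Pi)\widehat X(s_2)-\Phi(s_2,s_1)(I-\Pi)\widehat X(s_1)=(I-\Pi)\big(\Phi(s_2,s_1)\Pi\widehat X(s_1)+\rho\big).
$$
The right side of \eqref{ptw} is nondecreasing in $t$, so Lemma \ref{lem:exp}(iv) on $\cN_p$ gives the bound for $(I-\Pi)\widehat X$.

For $\widehat u=R^{-1}B^\top\widehat X$, note that the quadratic form $x\mapsto\int_0^1\E|B^\top\Phi(s)x|^2ds$ has kernel $\cN$, by Lemma \ref{lem:exp}(ii). Hence
$$
\sup_{s\le1}\E|B^\top\Phi(s)x|^2\le K\operatorname{dist}(x,\cN)^2\le K\int_0^1\E|B^\top\Phi(s)x|^2ds .
$$
Use this conditionally on $\F_{s_1}$, with $s_1=(t-1)^+$ and $x=\widehat X(s_1)$. Applying \eqref{rho} on both sides gives $\|\widehat u(t)\|_2\le KD(t)$. This proves \eqref{ptw}. In particular, $\|\widehat X(t)\|_1\le K$.

\textbf{Step 4. (Gluing)} It remains to show that $D$ decays. Fix $t\in[1,T]$ and $L=T-t$. With $\tau$ from Lemma \ref{lem:switch}, let
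$$
\Omega_1=\{\tau>t\}\cap\{|\widehat X(t)|\le e^{\mu L}\},\qquad\Omega_2=\Omega\setminus\Omega_1 .
$$
These events belong to $\F_t\cap\F_\tau$, and $\PP(\Omega_2)\le Ke^{-\varepsilon L}$. Put $\Delta^0=\Theta^0-\Theta^*$ and $H=\bar\Theta_T-\Theta^0=\Delta-\Delta^0$. On $\Omega_1$ the process $\Delta^0$ vanishes up to time $t$, so $Y^H(t)=\widehat Y(t)$ there.

Apply \eqref{dual} to the extremal $\Delta$, once with $H$ on $[0,t]$ and once with $\one_{\Omega_2}H$ on $[t,T]$. The sum of the two identities is
\begin{equation}\label{glue}
\E\int_0^t[\Delta,H]ds+\E\Big[\one_{\Omega_2}\int_t^T[\Delta,H]ds\Big]
=\E\big[\one_{\Omega_1}\la\widehat X(t),\widehat Y(t)\ra\big]+\E\big[\one_{\Omega_2}\la\widehat X(T),\bar\xi-\xi^0\ra\big].
\end{equation}
We have $[\Delta,H]\ge\frac12[\Delta]^2-\frac12[\Delta^0]^2$. By \eqref{switch}, the left side is therefore at least
$$
\frac12D(t)^2-\frac12\E\Big[\one_{\Omega_2}\int_0^T[\Delta^0]^2ds\Big]\ge\frac12D(t)^2-K\,\PP(\Omega_2)^\varepsilon .
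$$
Since $\la\widehat X,\widehat Y\ra=\la\widehat X,\varphi\ra-\la\Sigma\widehat X,\widehat X\ra\le|\widehat X||\varphi|$, estimate \eqref{phi} shows that the first term on the right is at most $Ke^{-\mu L}$.

In the last term we split $\widehat X=\bar X_T-\bar X^*$. Let $\xi'=\one_{\Omega_1}\bar\xi+\one_{\Omega_2}\xi^0$. If $p<\infty$, then $\|\xi'\|_p^p\le M^p+M_p^p\,\PP(\Omega_2)$ by \eqref{switch}. If $p=\infty$, then $\|\xi'\|_\infty\le M$. In both cases $\|\xi'\|_p\le M+M\,\PP(\Omega_2)$, so \eqref{trans} and Step 1 give
$$
\E\big[\one_{\Omega_2}\la\bar X_T(T),\bar\xi-\xi^0\ra\big]=\E\la\bar X_T(T),\bar\xi-\xi'\ra\le K\,\PP(\Omega_2).
$$
Finally, by H\"older's inequality,
$$
\big|\E\big[\one_{\Omega_2}\la\bar X^*(T),\bar\xi-\xi^0\ra\big]\big|\le2M\|\bar X^*(T)\|_\beta\,\PP(\Omega_2)^{1/p'-1/\beta}.
$$
Substituting these bounds in \eqref{glue} and using \eqref{mom}, we get $D(t)\le Ke^{-\varepsilon(T-t)}$. This extends to $t\in[0,1]$, where $D(t)=D(1)$. Together with \eqref{ptw}, it proves \eqref{strong}. Taking expectations and using $|\E X^*(t)|\le Ke^{-2\delta t}$ gives \eqref{weak}.
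\end{proof}

\subsection{Critical exponents}
\begin{proof}[Proof of Theorem \ref{th:critical}]
\textbf{Step 1. (Reduction)} By Lemma \ref{lem:crit}(ii), we can choose $\tilde p>p$ so that $(p,\tilde p]$ consists of regular exponents. Let $\Psi$, $X^*$ and $\Theta^*$ be the objects of order $\tilde p$, and let $M\ge M_{\tilde p}$. Then
$$
\cV_T(p,M)\le\cV_T(\tilde p,M)\le TV^{(p+)}+K .
$$
By \eqref{excess}, $\cV_T(p,M)\ge TV^{(p+)}-K-M\|\bar X^*(T)\|_{p'}$. So it suffices to prove
\begin{equation}\label{growth}
\|X^*(t)\|_{p'}\le K(1+t)^{1/p'} .
\end{equation}

\textbf{Step 2. (Growth of the adjoint)} By Lemma \ref{lem:crit}(i), the exponent of $\cN_{\tilde p}$ is negative at every order in $[1,p')$. It vanishes at $p'$, by continuity and because $\cN_{\tilde p}$ contains a vector $x$ with $\gamma(x,p')=0$. On $\R^n/\cN_{\tilde p}$ the exponent of $\Psi$ is negative at order $2\ge p'$. Since $p$ is simple, there are invariant subspaces $E'\subset E\subset\cN_{\tilde p}$, with $E/E'$ irreducible, such that the exponents of $\Psi$ satisfy
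$$
\gamma_{E'}(p')<0,\qquad\gamma_{E/E'}(p')=0,\qquad\gamma_{\R^n/E}(\nu)<0\quad\text{for some }\nu>p' .
$$
Decompose $X^*=X_1+X_2+X_3$ along $E'$, $E\cap E'^\perp$ and $E^\perp$. By Lemma \ref{lem:exp}(iv), $X_3$ is bounded in $L^\nu$, and $X^*$ has bounded moments of every order below $p'$.

Let $\Gamma$ be the flow on $E/E'$, and let $h=h^-_{p'}$ be given by Lemma \ref{lem:exp}(iii). For $0\le t-s\le1$ we have $X_2(t)=x+\rho$, with $x=\Gamma(t,s)X_2(s)$ and $\|\rho\|_\nu\le K$. Since $h$ is Lipschitz,
$$
h(x+\rho)^{p'}\le h(x)^{p'}+K|x|^{p'-1}|\rho|+K|\rho|^{p'} .
$$
As $(p'-1)\nu/(\nu-1)<p'$, H\"older's inequality bounds the expectation of the last two terms. By \eqref{h},
$$
\E h(X_2(t))^{p'}\le\E h(X_2(s))^{p'}+K .
$$
Thus $X_2$ satisfies \eqref{growth}. Lemma \ref{lem:exp}(iv) on $E'$ gives the same bound for $X_1$.

\textbf{Step 3. (The example)} For the data \eqref{ex}, we have $\cN=\R$, $\Phi(t)=e^{-W_t-3t/4}$ and $\gamma(1,\alpha)=\frac\alpha2-\frac34$. So (H2) holds, and the only critical exponent is $p=3$, which is simple. The feedback $Z=-Y$ is $L^2$-stabilizing.

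For $p<3$ we find $\Sigma_p=\frac16$, $y^*=\frac4{25}$, $z^*=-\frac1{25}$ and $V^{(p)}=-\frac1{50}$. For $p>3$ all four quantities are zero. Theorem \ref{th:value} gives the first and last lines of \eqref{three}. For $p<3$, variation of constants in \eqref{Xstar} also gives $\frac9{25}-X^*(t)\ge\Psi(t)$, where $\|\Psi(t)\|_p=e^{(8p-23)t/36}$. This is the exponential growth mentioned in the Introduction.

Now let $p=3$. The zero trajectory is an extremal with adjoint $1-U$, where
$$
dU=\tfrac14(1-U)dt-UdW_t,\qquad U(t)=\Phi(t)+\tfrac14\int_0^t\Phi(t,s)ds>0,\qquad\E U(t)=1 .
$$
The optimal control is always $0$, so \eqref{expand} gives
\begin{equation}\label{exV}
V_T(\xi)=\E\xi-\E[U(T)\xi]+\tfrac12\E\int_0^T(Y^2+3Z^2)dt .
\end{equation}
By time reversal, $U(t)$ converges in law to $\frac14\int_0^\infty\Phi(s)ds$. Dufresne's identity \cite{Duf} states that, for $a>0$, $\int_0^\infty e^{W_s-as}ds$ has the law of $2/g$, where $g$ is gamma distributed with shape $2a$ and scale one. We use it with $a=3/4$. Since $U(t)^{1/2}$ is bounded in $L^2$, we get $\E U(t)^{1/2}\to\sqrt{2/\pi}$. It\^o's formula gives $\frac d{dt}\E U^{3/2}=\frac38\E U^{1/2}$. Hence
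$$
m_T:=\|U(T)\|_{3/2}\sim\Big(\frac9{32\pi}\Big)^{1/3}T^{2/3} .
$$
From \eqref{exV} we obtain $\cV_T(3,M)\ge-M-Mm_T$.

For the opposite bound, take $\xi=c_TU(T)^{1/2}$ with $c_T=Mm_T^{-1/2}$. Then $\|\xi\|_3=M$ and $\E[U(T)\xi]=Mm_T$. The corresponding state is
$$
Y(t)=\E[\Phi(T,t)\xi\,|\,\F_t]=c_T\,\E\Big[\Phi(T,t)^{3/2}\Big(U(t)+\tfrac14\int_t^T\Phi(s,t)^{-1}ds\Big)^{1/2}\,\Big|\,\F_t\Big].
$$
Here $\Phi(\cdot,t)^{3/2}$ is a martingale of mean one, and $\E\Phi(s,t)^{1/2}=e^{-(s-t)/4}$. Jensen's inequality for the density $\Phi(T,t)^{3/2}$ therefore gives $0\le Y(t)\le c_T(U(t)+1)^{1/2}$. So $\E Y(t)^2\le2c_T^2$. It\^o's formula for $Y^2$ gives
$$
\E\int_0^TZ^2dt\le2\E\xi^2+4\E\int_0^TY^2dt .
$$
The last term of \eqref{exV} is thus $O(Tc_T^2)=O(T^{1/3})$. We conclude that $\cV_T(3,M)=-Mm_T+O(T^{1/3})$, which is the middle line of \eqref{three}.
\end{proof}

\begin{thebibliography}{99}
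\bibitem{AOP} L. Arnold, E. Oeljeklaus and E. Pardoux, Almost sure and moment stability for linear It\^o equations, in \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, Springer, 1986, 129--159.
\bibitem{CL} Y. Chen and P. Luo, Turnpike properties for stochastic backward linear-quadratic optimal problems, arXiv:2309.03456v1, 2023.
\bibitem{Duf} D. Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, \emph{Scand. Actuar. J.} (1990), 39--79.
\bibitem{EKPZ} C. Esteve, H. Kouhkouh, D. Pighin and E. Zuazua, The turnpike property and the long-time behavior of the Hamilton-Jacobi-Bellman equation for finite-dimensional LQ control problems, arXiv:2006.10430.
\bibitem{GYZ} B.-Z. Guo, H. Yu and M. Zhang, On invariance of observability for BSDEs and its applications to stochastic control systems, arXiv:2410.21863.
\bibitem{JZ} S. Ji and X. Y. Zhou, A maximum principle for stochastic optimal control with terminal state constraints, and its applications, \emph{Commun. Inf. Syst.} 6 (2006), 321--338.
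\bibitem{JJSY} J. Jian, S. Jin, Q. Song and J. Yong, Long-time behaviors of stochastic linear-quadratic optimal control problems, arXiv:2409.11633.
\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, \emph{SIAM J. Control Optim.} 40 (2001), 450--474.
\bibitem{Peng} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.
\bibitem{Pro} V. Yu. Protasov, The generalized joint spectral radius. A geometric approach, \emph{Izv. Math.} 61 (1997), 995--1030.
\bibitem{SOFBG} J. Schie{\ss}l, R. Ou, T. Faulwasser, M. H. Baumann and L. Gr\"une, Turnpike and dissipativity in generalized discrete-time stochastic linear-quadratic optimal control, arXiv:2309.05422.
\bibitem{Sun} J. Sun, Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems, arXiv:2605.28242.
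\bibitem{SWY} J. Sun, H. Wang and J. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems, \emph{Chinese Ann. Math. Ser. B} 43 (2022), 999--1022.
\bibitem{SYbook} J. Sun and J. Yong, \emph{Stochastic Linear-Quadratic Optimal Control Theory: Open-Loop and Closed-Loop Solutions}, Springer, 2020.
\bibitem{SYmf} J. Sun and J. Yong, Turnpike properties for mean-field linear-quadratic optimal control problems, arXiv:2209.11466.
\bibitem{SYZ} J. Sun, L. Yuan and X. Zuo, Maximal stabilizable subspace of stochastic linear systems, arXiv:2612.42254.
\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.
\bibitem{WYYY} Y. Wang, D. Yang, J. Yong and Z. Yu, Exact controllability of linear stochastic differential equations and related problems, arXiv:1603.07789.
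\end{thebibliography}
\end{document}
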